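# EFFICIENCY OF THE DELETED ESTIMATE FOR LOCAL DISCRIMINATION RULES WITH FEW NEIGHBORS

Claude

*Autonomous unpublished manuscript*

The deleted (leave-one-out) estimate of the probability of error $L_n$ of a $k$-local rule has mean-square error $O(k/n)$. We show that it cannot be improved to first order when $k\le c\log n$ and distance ties between different observations have probability zero. In any complete separable metric space, arbitrarily close to every such distribution for large $n$, there is a prior under which the deleted estimate is the posterior mean of $L_n$ up to $o(n^{-1/2})$. In $\mathbb R^d$ with $d\le c\log n$ it is locally minimax, with the exact constant, on contamination neighborhoods of radius $n^{-1/2+\eta}$; here $c$ depends on $\eta$. For the $k$-nearest neighbor rule with fixed $k$ it is asymptotically minimax over all densities in all dimensions. The order $\log n$ and the exponent $1/2$ in the local minimax theorem are best possible.

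*Key words and phrases.* Discrimination, deleted estimate, nearest neighbor rules, local asymptotic minimax, least favorable prior.

## 1. Introduction

A statistician who has built a discrimination rule from a sample must often use the same sample to say how frequently the rule will err. Let the observation $X$ lie in a complete separable metric space, let its state $\theta$ lie in $\{1,\dots,M\}$, and write $\mathcal W$ for the range of $W=(X,\theta)$. The data $D_n=(W_1,\dots,W_n)$ are independent copies of $W$, whose distribution $Q$ is unknown.

For $w\in\mathcal W$, order the points of $\mathcal W$ by the distance of their first coordinate from that of $w$, and settle ties by a fixed Borel linear order. Denote the result by $\prec_w$. A *$k$-local loss* is a function
$$\ell(w;S)=g(w;w^1,\dots,w^k),\tag{1.1}$$
where $g$ is Borel with values in $[0,1]$ and $w^1\preceq_w\dots\preceq_w w^k$ are the first $k\ge1$ members of the sample $S$, counted with multiplicity. The main example is the indicator that a rule based on the $k$ nearest neighbors misclassifies $w$. If $D_{ni}$ is the data with $W_i$ deleted, the probability of error and its deleted estimate are
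$$L_n=\int\ell(w;D_n)\,Q(dw),\qquad \hat L_n=\frac1n\sum_{i=1}^n\ell(W_i;D_{ni}).$$

Call a distribution *tie-free* if, with probability one, $X_1$ and $X_2$ are equidistant from $X$ only when $W_1=W_2$. This holds whenever $X$ has a density in $\mathbb R^d$. For such distributions the method of breaking ties has no effect.

Rogers and Wagner (1978) proved that $E(\hat L_n-L_n)^2=O(k/n)$ for all distributions. Devroye and Wagner (1979) and Celisse and Mary-Huard (2018) added exponential bounds. Kearns and Ron (1999) and Bousquet and Elisseeff (2002) developed the argument into the theory of algorithmic stability. Bayle et al. (2020) obtained normal limits under stronger stability conditions. None of this says whether $\hat L_n$ is the right estimate to use. Its variance has long been thought excessive, and smoothed and bootstrap estimates were designed to reduce it (Glick (1978), Efron (1983)). Recent lower bounds concern cross-validation itself (Nachum, Urbanke and Weinberger (2026)), or rules whose error cannot be estimated at all (Feldman et al. (2026)).

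The usual information bound does not settle the matter. Pairs of mutual neighbors contribute to the variance of $\hat L_n-L_n$ at order $1/n$. Their contribution is orthogonal to the score of every smooth parametric submodel, so it looks like noise that a better estimate could remove.

The closest results concern independent counts. Robbins and Zhang (2000) and Zhang (2005) proved that Robbins's "$u,v$" estimates are efficient in mixture models. The Good–Turing estimate of the missing mass was recently shown to be minimax to first order [13]. Yi and You (2026) found that its analogue for frequency $k$ is rate optimal only up to $k$ of order $\log n$. Their lower bound perturbs independent blocks of letters. The neighborhoods of a general local rule overlap, and no such blocks are available.

Can any estimate do better than $\hat L_n$ on all distributions near a given one? For tie-free distributions and $k\le c\log n$ the answer is no, to first order. We construct a family of priors whose score is, nearly, the error of the deleted estimate itself. The priors add about $n^{1/2}$ small clusters to the given distribution, at places chosen from the Hoeffding expansion of that error. Matching moments by a signed measure is a familiar device (Lepski, Nemirovski and Spokoiny (1999)), and Yi and You combine it, as we do, with the van Trees argument (Gill and Levit (1995)).

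## 2. Results

An *estimate* $\tilde L_n$ is any Borel function of $D_n$ with values in $[0,1]$. It may depend on the rule and on the reference distribution $P$ below. The quantity $L_n$ is always computed under the distribution that generates the data. Put
$$T=n^{1/2}(\hat L_n-L_n),\qquad \sigma_n^2(P)=E_PT^2,\qquad \mathcal N_\delta(P)=\{(1-\delta)P+\delta H: H\ll P\},$$
where $H$ ranges over probability measures. We write $C$ for absolute constants, $\|\cdot\|$ for the $L^2$ norm, and $\zeta$ for a standard normal variable independent of everything else.

The first theorem makes no assumption about dimension.

**THEOREM 2.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\ell$ be $k$-local with $k\le c\log n$, and let $P$ be tie-free. Then there is a prior on tie-free distributions $Q$ with $\sup_B|Q(B)-P(B)|\le2n^{-1/8}$ under which*
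$$nE\big(E[L_n\mid D_n]-\hat L_n\big)^2\le n^{-2c}.\tag{2.1}$$
*Consequently, for every estimate $\tilde L_n$, one of these $Q$ satisfies*
$$E_Q(\tilde L_n-L_n)^2\ge E_Q(\hat L_n-L_n)^2+(1-n^{-c})E_Q(\tilde L_n-\hat L_n)^2-n^{-1-c}.\tag{2.2}$$

Thus, somewhere near $P$, any departure from the deleted estimate is paid for in full. In Euclidean space the neighborhood can be made much smaller and the bound identified.

**THEOREM 2.2.** *For each $\eta\in(0,\frac14]$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $X$ take values in $\mathbb R^d$, let $\ell$ be $k$-local with $k,d\le c\log n$, and let $P$ be tie-free. Put $\delta=n^{-1/2+\eta}$ and $\sigma=\sigma_n(P)$.*

(a) *For every $Q\in\mathcal N_\delta(P)$, $\;|nE_Q(\hat L_n-L_n)^2-\sigma^2|\le n^{-c}$.*

(b) *For every estimate, $\;\sup_{Q\in\mathcal N_\delta(P)}nE_Q(\tilde L_n-L_n)^2\ge\sigma^2-n^{-c}$.*

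(c) *There is a prior on $\mathcal N_\delta(P)$ under which (2.1) holds and*
$$\big|E[h(D_n,T)-h(D_n,\sigma\zeta)]\big|\le n^{-c}$$
*for every Borel function $h$ that is 1-Lipschitz in its second argument.*

Part (c) says that the posterior distribution of $L_n$ is nearly normal, with mean $\hat L_n$ and variance $\sigma^2/n$.

Both theorems will follow from Theorem 2.3, which needs some preparation. For independent variables $\xi_1,\dots,\xi_n$, let $E_i$ denote integration over $\xi_i$, and put $\nabla_i=I-E_i$ and $\nabla_A=\prod_{i\in A}\nabla_i$. The Hoeffding components $f_A=E[\nabla_Af\mid\xi_j,\,j\in A]$ of a function $f$ are orthogonal, and $\nabla_Af=\sum_{B\supset A}f_B$. The $A$-component of $\sum_i\nabla_iv_i$ is $\sum_{i\in A}(v_i)_A$, so
$$\Big\|\Big(n^{-1/2}\sum_i\nabla_iv_i\Big)_A\Big\|^2\le\frac{|A|}n\sum_i\|(v_i)_A\|^2.\tag{2.3}$$
Take $\xi_i=W_i$ for now, and put
$$\ell_i=\ell(W_i;D_{ni}),\qquad \bar T=n^{-1/2}\sum_i\nabla_i\ell_i .$$
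At most $k$ single deletions can change the loss at a given point. Hence, as in Rogers and Wagner's inequality (2.6),
$$|T-\bar T|\le kn^{-1/2}.\tag{2.4}$$

**LEMMA 2.1.** *For every distribution and all $r,m\ge1$,*

(a) $\sum_{|A|=r}E|\bar T_A|\le2^k8^rn^{1/2}$;

(b) $\sum_{|A|>m}|A|\,\|(\ell_i)_A\|^2\le C2^ke^{-m/20}$;

(c) $\|\bar T\|^2\le1+8k$.

PROOF. Let $|A|=r$ with $i\notin A$, and take independent copies $W_j'$ for $j\in A$. Then $\nabla_A\ell_i$ is the conditional expectation of an alternating sum of $2^r$ losses, one for each way of replacing some of the $W_j$ by $W_j'$.

Call $u$ *near* if fewer than $k$ of the $W_l$, $l\notin A\cup\{i\}$, satisfy $W_l\preceq_{W_i}u$. A point that is not near affects none of these losses. The alternating sum therefore vanishes unless, for each $j\in A$, one of $W_j,W_j'$ is near. This event has probability at most $2^r$ times the probability that all $W_j$, $j\in A$, are near.

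In the latter case $A$ lies among the indices of the first $k+r-1$ neighbors of $W_i$, equal points being ordered by index. Summing over $A$, and then using $|\nabla_A\ell_i|\le2^r$, gives
$$\sum_{|A|=r,\,i\notin A}E|\nabla_A\ell_i|\le4^r\binom{k+r-1}r,\qquad \sum_{|A|=r,\,i\notin A}\|\nabla_A\ell_i\|^2\le8^r\binom{k+r-1}r .$$

For $i\in A$ we have $E|(\ell_i)_A|\le2E|\nabla_{A\setminus\{i\}}\ell_i|$, so the first bound gives (a). The second gives
$$\sum_B(17/16)^{|B\setminus\{i\}|}\|(\ell_i)_B\|^2=\sum_{A\not\ni i}16^{-|A|}\|\nabla_A\ell_i\|^2\le\sum_{r\ge0}2^{-r}\binom{k+r-1}r=2^k,$$
and (b) follows because $\log(17/16)>1/20$. Finally $\sum_A|A|\|(\ell_i)_A\|^2=\sum_j\|\nabla_j\ell_i\|^2\le1+8k$, so (c) follows from (2.3). ∎

Fix $\eta\in(0,\frac14]$ and choose $\beta\in(0,1)$ with $\beta\log(48000/\beta)<\eta/4$. Put
$$\delta=n^{-1/2+\eta},\qquad\Lambda=\lceil\log n\rceil,\qquad m=\lfloor\beta\log n\rfloor,\qquad\varepsilon=n^{-\beta/100}.$$
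We assume that $k\le(\beta/40)\log n$ and that $n$ exceeds a number depending only on $\eta$. In particular $2^ke^{-m/20}\le Cn^{-\beta/40}=o(\varepsilon^2)$. Theorems 2.1 and 2.2 will hold with $c=\beta/300$.

For $Q=(1-\delta)P+\delta H$, let $\xi_i=(W_i^0,I_i,W_i')$ have independent coordinates with distributions $P$, Bernoulli$(\delta)$ and $H$. Set $W_i=W_i^0$ if $I_i=0$, and $W_i=W_i'$ otherwise. A superscript $0$ marks a quantity computed from the clean sample $(W_i^0)$ and its distribution $P$. Call $P$ *steady* if
$$\Pr\{\ell_1\ne\ell_1^0\}\le n^{-1/10}\qquad\text{for every }H\ll P .$$

**THEOREM 2.3.** *Let $P$ be steady.*

(i) *For every $Q\in\mathcal N_\delta(P)$, $\|T-T^0\|\le\varepsilon$.*

(ii) *There are a number $K\ge1/\varepsilon$ and priors $\Pi_t$, $-1\le t\le1$, on a finite subset of $\mathcal N_\delta(P)$, with weights polynomial in $t$, such that every bounded statistic $F$ satisfies*
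$$\Big|\frac1K\frac d{dt}E_tF-E_t(FT)\Big|\le\varepsilon(E_tF^2)^{1/2}+n^{-10}\|F\|_\infty .\tag{2.5}$$
*Here $E_t$ refers to drawing $Q$ from $\Pi_t$ and then the data from $Q$.*

(iii) *If $t$ is drawn from the density $\psi(t)=\cos^2(\pi t/2)$ on $[-1,1]$, then $\|E[T\mid D_n]\|\le6\varepsilon$.*

PROOF. *Step 1: comparison with the clean sample.* Apply (2.3) to $v_i=\ell_i-\ell_i^0$. Use steadiness for $|A|\le m$, and use Lemma 2.1(b) under both $P$ and $Q$ for $|A|>m$. This gives
$$\|\bar T-\bar T^0\|^2\le mn^{-1/10}+C2^ke^{-m/20}=o(\varepsilon^2).$$
Together with (2.4), this proves (i).

For $|A|=r\ge1$ the component $\bar T^0_A$ is a symmetric kernel evaluated at $W_A^0=(W_j^0)_{j\in A}$. The kernel has $P$-integral zero in each argument. Choose a finite partition of $\mathcal W$, and let $\tau_r$ be the conditional expectation of the kernel given the cells containing its arguments. Then $\tau_r$ also integrates to zero in each argument, and its $L^1$ and $L^2$ norms are no larger. By martingale convergence we can choose the partition so that this replacement changes $\sum_{|A|\le m}\bar T_A^0$ by at most $1/n$ in $L^2$.

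Define
$$V=\sum_{1\le|A|\le m}\tau_{|A|}(W_A^0)\prod_{i\in A}\frac{1-I_i}{1-\delta}.$$
By orthogonality, dropping the products changes $V$ by a variable whose second moment is at most $((1-\delta)^{-m}-1)\|\bar T^0\|^2\le Cm\delta k$. The components of $\bar T^0$ of order above $m$ are controlled by (2.3) and Lemma 2.1(b). Hence $\|V-T\|\le\varepsilon$.

Symmetrizing $F$ changes neither term on the left of (2.5) and does not increase its norms, so let $F$ be symmetric. Then $E(FV)$ equals
$$\mathcal A(Q)=\sum_{r=1}^m\binom nr\int F\,d\big((\tau_rP^r)\otimes Q^{n-r}\big),$$
and therefore
$$|\mathcal A(Q)-E_Q(FT)|\le\varepsilon(E_QF^2)^{1/2},\qquad Q\in\mathcal N_\delta(P).\tag{2.6}$$

*Step 2: $\mathcal A$ as a combination of small contaminations.* Put $b(Q)=\int F\,dQ^n$, which also makes sense for complex measures $Q$. For a cell $a$ of positive probability, let $\mu_a=P(\cdot\mid a)-P$. For a tuple of such cells $\mathbf a=(a_1,\dots,a_r)$, put
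$$\varphi_{\mathbf a}(z_1,\dots,z_r)=b\Big(Q+\frac1n\sum_jz_j\mu_{a_j}\Big).$$
Since $\tau_r$ is constant on products of cells and integrates to zero in each argument,
$$\sum_{\mathbf a}P^r(\mathbf a)\tau_r(\mathbf a)\,\mu_{a_1}\otimes\dots\otimes\mu_{a_r}=\tau_rP^r .$$
It follows that
$$\mathcal A(Q)=\sum_{r=1}^m\frac{n^r}{r!}\sum_{\mathbf a}P^r(\mathbf a)\tau_r(\mathbf a)\,\partial_1\cdots\partial_r\varphi_{\mathbf a}(0).\tag{2.7}$$
For large $n$ we have $n^r/r!\le2\binom nr$. By Lemma 2.1(a), the coefficients of order $r$ in (2.7) thus have absolute sum at most $2^{k+1}8^rn^{1/2}$.

For $B\subset\{1,\dots,r\}$, let
$$f_B(z)=b\Big(Q+\frac z{nr}\sum_{j\in B}\mu_{a_j}\Big).$$
Write $[z^r]$ for the coefficient of $z^r$. Inclusion and exclusion gives
$$\partial_1\cdots\partial_r\varphi_{\mathbf a}(0)=\sum_B(-1)^{r-|B|}\,r^r[z^r]f_B.\tag{2.8}$$
For complex $z$ we have $|f_B(z)|\le e^{2|z|}\|F\|_\infty$, so Cauchy's estimate gives $|[z^j]f_B|\le(2e/j)^j\|F\|_\infty$. Therefore, on $[0,\Lambda]$, $f_B$ is within $n^{-20}\|F\|_\infty$ of its Taylor polynomial of degree $s=20\Lambda$.

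V. A. Markov's inequality (Borwein and Erdélyi (1995), Section 5.2) implies that a polynomial $p$ of degree at most $s$, bounded by one on $[-1,1]$, has $|p^{(r)}|\le s^{2r}/(1\cdot3\cdots(2r-1))$ there. After rescaling to $[0,\Lambda]$,
$$r^r\,|[z^r]p|\le r^r\frac{(4s^2/\Lambda)^r}{(2r)!}\max_{[0,\Lambda]}|p|\le\Big(\frac{3000\Lambda}r\Big)^r\max_{[0,\Lambda]}|p| .$$
By the Hahn–Banach and Carathéodory theorems, the functional $r^r[z^r]$ on these polynomials is integration against a finitely supported signed measure on $[0,\Lambda]$. This measure has total variation at most $(3000\Lambda/r)^r$. It has total mass zero because the functional annihilates constants.

Call a signed measure $\omega=(z/n)(H-P)$, with $0\le z\le\Lambda$ and $H\ll P$, a *cluster*. Substituting the measures just found into (2.8) and (2.7) produces a finitely supported signed measure $\nu$ on clusters. It does not depend on $F$ or $Q$, it has total mass zero, and its total variation is at most
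$$2^{k+1}n^{1/2}\sum_{r=1}^m\Big(\frac{48000\Lambda}r\Big)^r\le2^{k+1}mn^{1/2}\Big(\frac{48000\Lambda}m\Big)^m\le v:=n^{1/2+\eta/2}.$$
The last inequality holds by the choice of $\beta$. For every probability measure $Q$,
$$\Big|\mathcal A(Q)-\int b(Q+\omega)\,\nu(d\omega)\Big|\le vn^{-20}\|F\|_\infty.\tag{2.9}$$

*Step 3: the priors.* Let $\pi_0$ be $|\nu|$ normalized to mass one, or the point mass at the zero cluster if $\nu=0$. For $|t|\le1$, $\pi_t=\pi_0+t\nu/v$ is a probability measure. Put $N=\lfloor\delta n/(2\Lambda)\rfloor$ and $K=N/v$, so that $K\ge n^{\eta/4}\ge1/\varepsilon$.

Draw $\omega_1,\omega_2,\dots$ independently from $\pi_t$, and put $Q_j=P+\omega_1+\dots+\omega_j$. Independently draw $J$ from the Poisson distribution with mean $N$, conditioned on $J\le2N$, and call its probabilities $p_j$. Let $\Pi_t$ be the distribution of $Q_J$. It is carried by $\mathcal N_\delta(P)$ because $2N\Lambda/n\le\delta$.

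Since $jp_j=Np_{j-1}$,
$$\frac d{dt}E_tF=K\sum_{j=0}^{2N-1}p_j\,E_t\int b(Q_j+\omega)\,\nu(d\omega).$$
We have $p_{2N}\le2(e/4)^N$ and $N\ge n^{1/2}$, while (2.6) gives $|\mathcal A|\le2n^{1/2}\|F\|_\infty$. So by (2.9) the sum is within $n^{-10}\|F\|_\infty$ of $E_t\mathcal A(Q_J)$. Now (2.6) and Jensen's inequality give (ii).

For (iii), take $F=E[T\mid D_n]$, which is bounded by $n^{1/2}$ and satisfies $E(FT)=\|F\|^2$. Integrate (2.5) against $\psi$, by parts, and use $\int\psi'^2/\psi=\pi^2$. The result is
$$\|F\|^2\le(\varepsilon+\pi/K)\|F\|+n^{-9},$$
which implies (iii). ∎

It remains to find steady distributions. For a point $u$ and a sample $S$, let
$$R(u,S)=\{w:\text{ fewer than $k$ members $v$ of $S$ satisfy }v\preceq_wu\}.$$
Adding $u$ to $S$ can change the loss only on $R(u,S)$. Consider the event that $I_1=1$, or that $I_j=1$ for one of the $k$ nearest clean neighbors of $W_1^0$. It has probability at most $(k+1)\delta$. Outside it,
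$$\ell_1\ne\ell_1^0\quad\text{implies that, for some }j\neq1,\quad I_j=1\ \text{ and }\ W_1^0\in R(W_j',D_{n1}^0).\tag{2.10}$$

In high dimension one point can be a near neighbor of almost all others, and $P$ need not be steady. A few well-placed atoms remove this difficulty. The next lemma adapts arguments on stable committees from Cheng et al. (2020) and Jiang, Munagala and Wang (2020). We write $u\prec_wG$ if $u\prec_wv$ for every $v\in G$.

**LEMMA 2.2.** *Let $P$ be tie-free and let $a,s$ be positive integers. There is a nonempty set $G$ of at most $as$ points such that*
$$B_G=\big\{u:P\{w:u\prec_wG\}>2/(a+1)+2^{-s}\big\}$$
*has $P(B_G)\le1/n$. Moreover, $G$ can be chosen so that every distribution absolutely continuous with respect to the sum of $P$ and counting measure on $G$ is tie-free.*

PROOF. We first show that every nonempty finite set $U$ contains a set $G$ of at most $as$ points for which $B_G\cap U$ is empty.

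If $u$ and $a$ further points are drawn independently from one distribution on $U$, then $u$ strictly precedes all the others with probability at most $1/(a+1)$. By the minimax theorem there is therefore a random set $G_1\subset U$ of at most $a$ points such that $\phi_w(u)=\Pr\{u\prec_wG_1\}$ satisfies
$$\int\phi_w(u)\,P(dw)\le\frac1{a+1}\qquad\text{for all }u\in U.$$
Let $y_w$ be the first point of $U$, in the order $\prec_w$, with $\phi_w(y_w)\le\frac12$. It exists because $\phi_w$ vanishes at the last point. Some realization $G$ of the union of $s$ independent copies of $G_1$ has $P\{w:y_w\prec_wG\}\le2^{-s}$. If $u\in U$ and $u\prec_wG$, then either $\phi_w(u)>\frac12$ or $y_w\prec_wG$. Markov's inequality now shows that $u\notin B_G$.

Next let $U$ be a sample of size $r$ from $P$. The probability that some $as$ of its members form a set $G$ with $P(B_G)>1/n$, while no other member falls in $B_G$, is at most $r^{as}(1-1/n)^{r-as}$. This is less than one for large $r$.

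The assertion about ties holds for almost every $U$. Indeed, for triples of distinct draws it is the hypothesis on $P$. For triples with a repeated draw it follows from $\Pr\{X_1=X_2,\,W_1\ne W_2\}=0$, which that hypothesis implies. ∎

PROOF OF THEOREM 2.1. Take $\eta=\frac18$, so that $\delta=n^{-3/8}$. Apply Lemma 2.2 with $a=\lceil n^{3/4}\rceil$ and $s=\lceil\log_2n\rceil$. Let $P_G$ be uniform on $G$, and put
$$P'=(1-n^{-1/8})P(\cdot\mid B_G^c)+n^{-1/8}P_G .$$
We claim that $P'$ is steady.

Each point of $G$ has $P'$-mass at least $n^{-7/8}/(C\log n)$. So, with probability at least $1-1/n$, each occurs at least $k$ times in a clean sample $D_{n1}^0$ from $P'$. In that case $R(u,D_{n1}^0)\subset\{w:u\prec_wG\}$. The latter set has $P$-measure at most $3n^{-3/4}$ for $P'$-almost every $u$, and is empty for $u\in G$.

Treat separately the event that $W_1^0$ was drawn from $P_G$, and use $P(\cdot\mid B_G^c)\le2P$. Then (2.10) gives
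$$\Pr\{\ell_1\ne\ell_1^0\}\le(k+1)\delta+n^{-1}+n^{-1/8}+6\delta n^{1/4}\le n^{-1/10}.$$

Every member of $\mathcal N_\delta(P')$ is tie-free and within $\delta+n^{-1/8}+n^{-1}\le2n^{-1/8}$ of $P$. Thus Theorem 2.3(iii), applied to $P'$, gives (2.1).

For (2.2), put $\Delta=n^{1/2}(\tilde L_n-\hat L_n)$. Under the prior,
$$E(\Delta+T)^2=ET^2+E\Delta^2+2E\big(\Delta E[T\mid D_n]\big)\ge ET^2+(1-n^{-c})E\Delta^2-n^{-c}.$$
An inequality that holds on average over $Q$ holds for some $Q$. ∎

In $\mathbb R^d$ no atoms are needed. The following is a form of the cone argument of Stone (1977). Put $\Gamma=(6^d+1)(k+2)$.

**LEMMA 2.3.** *Let $P$ be tie-free on $\mathbb R^d\times\{1,\dots,M\}$, let $Q\ll P$, and let $S$ be a sample of size $n-1$ from $Q$. For $P$-almost every $u$ and $p=1,2,3$,*
$$E\,Q(R(u,S))^p\le(\Gamma/n)^p .$$

PROOF. Pool $S$ with $p$ further draws from $Q$. Mark a point $w$ of the pool if fewer than $k+2$ of the other points are $\preceq_wu$. Any of the $p$ new draws that lies in $R(u,S)$ is marked.

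Let $x$ be the location of $u$, and cover $\mathbb R^d\setminus\{x\}$ by at most $6^d$ cones with vertex $x$ and angular diameter less than $\pi/3$. If $w$ and $v$ lie in one cone and $v$ is no farther from $x$ than $w$ is, then $v\prec_wu$. So each cone holds at most $k+2$ marked points. For $P$-almost every $u$, all points of the pool located at $x$ equal $u$, so at most $k+2$ of these are marked.

Thus at most $\Gamma$ points are marked. By exchangeability, $p$ specified points are all marked with probability at most $(\Gamma/n)^p$. ∎

PROOF OF THEOREM 2.2. Here $\Gamma\le n^{1/40}$. By (2.10) and Lemma 2.3, $\Pr\{\ell_1\ne\ell_1^0\}\le(k+1+\Gamma)\delta$, so $P$ is steady.

Theorem 2.3(i) gives $|\sigma_n(Q)-\sigma|\le\varepsilon$ on $\mathcal N_\delta(P)$, and $\sigma\le Ck^{1/2}$ by Lemma 2.1(c) and (2.4). This proves (a). Under the prior of Theorem 2.3(iii), (2.1) holds, and every estimate satisfies
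$$nE(\tilde L_n-L_n)^2\ge ET^2-\|E[T\mid D_n]\|^2\ge\sigma^2-Ck^{1/2}\varepsilon .$$
This proves (b).

For (c) we use the same prior and the statistic
$$U=n^{1/2}\Big(\hat L_n-\int\ell(w;D_n)P(dw)\Big)=T+Y,\qquad Y=n^{1/2}\int\ell(w;D_n)(Q-P)(dw).$$
We first show that $Y$ is nearly constant when $t$ is given.

The measure $|Q-P|$ is at most $3Q$ and has mass at most $2\delta$. Put $\rho=|Q-P|(R(W_1,D_{n1}))$. A fixed $w$ lies in $R(W_1,D_{n1})$ with probability at most $k/n$, so $E_Q\rho\le2\delta k/n$. Lemma 2.3 gives $E_Q\rho^3\le27(\Gamma/n)^3$. By the Efron–Stein and Schwarz inequalities,
$$\operatorname{Var}_QY\le n^2E_Q\rho^2\le n^2(E_Q\rho\,E_Q\rho^3)^{1/2}\le8\Gamma^2\delta^{1/2}.$$

Now differentiate $E_QY$ along a segment from $Q$ to $Q'$ in $\mathcal N_\delta(P)$. At a point $\bar Q$ of the segment, with $S$ a sample of size $n-1$ from $\bar Q$, the derivative is
$$n^{1/2}\!\int E\ell(w;D_n)\,(Q'-Q)(dw)+n^{3/2}\!\iint E[\ell(w;S,u)-\ell(w;S)]\,(\bar Q-P)(dw)\,(Q'-Q)(du).$$
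By Lemma 2.3 its absolute value is at most $4\Gamma n^{1/2}|Q'-Q|(\mathcal W)$. Adding or removing one cluster therefore changes $E_QY$ by at most $8\Gamma\Lambda n^{-1/2}$.

Apply the Efron–Stein inequality given $J$, and use $\operatorname{Var}J\le2N$. The variance of $E_QY$ under $\Pi_t$ is then at most $C\Gamma^2\Lambda^2N/n\le C\Gamma^2\Lambda\delta$. Altogether $\operatorname{Var}_tY\le Cn^{-3/40}$.

Put $y(t)=E_tU$ and $T^*=U-y(t)$. Since $|E_tT|\le kn^{-1/2}$ by (2.4), we obtain
$$E_t(T^*-T)^2\le\varepsilon^2.\tag{2.11}$$
Apply (2.5) at a point $t_0$ to $F=U-y(t_0)$. With (2.11) and Theorem 2.3(i), this gives
$$|y'(t)/K-\sigma^2|\le C\varepsilon(\sigma+\varepsilon)\qquad\text{for all }t.\tag{2.12}$$

If $\sigma\le\varepsilon$, (c) is immediate. Otherwise let $f(D_n,x)$ be the bounded solution of Stein's equation
$$\sigma^2f'(D_n,x)-xf(D_n,x)=h(D_n,x)-E[h(D_n,\sigma\zeta)\mid D_n],$$
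where the prime is differentiation in $x$. It satisfies $|f|\le2$ and $|f'|\le1/\sigma$ (Chen, Goldstein and Shao (2011), Lemma 2.4, rescaled).

Let $\Phi(t)=E_tf(D_n,U-y(t))$. By the chain rule and (2.5), with $f$ and $f'$ evaluated at $(D_n,T^*)$,
$$\big|\Phi'(t)/K-E_t(Tf)+(y'(t)/K)E_tf'\big|\le C\varepsilon .$$
Integrate against $\psi$. Integration by parts gives $|\int\psi\Phi'|\le4$, so (2.11) and (2.12) yield $|E(\sigma^2f'-T^*f)|\le C\varepsilon$. This is (c) with $T^*$ in place of $T$, and (2.11) completes the proof. ∎

Efficiency is not confined to squared error.

**COROLLARY 1.** *In the setting of Theorem 2.2, let $\phi$ be even, 1-Lipschitz and nondecreasing on $[0,\infty)$. With suprema over $Q\in\mathcal N_\delta(P)$, every estimate satisfies*
$$\sup E_Q\phi\big(n^{1/2}(\tilde L_n-L_n)\big)\ge E\phi(\sigma\zeta)-n^{-c}\ge\sup E_Q\phi(T)-3n^{-c}.$$

PROOF. Use (c) with $h=\phi(\Delta+x)$, and note that $E\phi(a+\sigma\zeta)$ is smallest at $a=0$. For the second inequality use (c) with $h=\phi(x)$. By Theorem 2.3(i), $E_Q\phi(T)$ varies by at most $2\varepsilon$ over the neighborhood. ∎

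For fixed $d$ and $k$, Theorem 2.2(b) shows that $\hat L_n$ is minimax, up to $o(1/n)$, over all distributions with densities. For the usual rules the dimension can be left free, as it is in the bound of Rogers and Wagner.

**COROLLARY 2.** *Fix $k$, $M$ and a zero-one $k$-local loss that depends only on the states of $w,w^1,\dots,w^k$, such as the error of the $k$-nearest neighbor rule. Take suprema over all $d$ and all distributions for which $X$ has a density in $\mathbb R^d$. Then*
$$r_n^*=n\inf_{\tilde L_n}\sup E(\tilde L_n-L_n)^2\qquad\text{and}\qquad r_n=n\sup E(\hat L_n-L_n)^2$$
*converge to the same limit.*

PROOF. Constants here depend on $k$ only. Let $\ell_{12}$ be $\ell_1$ minus the loss at $W_1$ with $W_2$ also deleted. Define $\ell_{21}$ likewise, and put $\kappa_n(P)=(n-1)E(\ell_{12}\ell_{21})$.

A variable that does not depend on $W_i$ is orthogonal to the range of $\nabla_i$. Hence $E(\nabla_1\ell_1\nabla_2\ell_2)=E(\nabla_1\ell_{12}\nabla_2\ell_{21})$. Exchangeability gives $\|\ell_{12}\|^2\le k/(n-1)$. It also gives $\|E_1\ell_{21}\|^2=O(n^{-2})$, since this is at most the probability that two specified points are among the first $k+1$ neighbors of $W_2$. The same bounds hold with the indices exchanged. On expanding $\nabla_1\ell_{12}\nabla_2\ell_{21}$, every term except $\ell_{12}\ell_{21}$ therefore has mean $O(n^{-3/2})$. Thus
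$$\sigma_n^2(P)=E[L_{n-1}(1-L_{n-1})]+\kappa_n(P)+O(n^{-1/2}).\tag{2.13}$$

We have $|\kappa_n|\le k$ and $|EL_{n+1}-EL_n|=O(1/n)$. Also $|\kappa_{n+1}-\kappa_n|=O(1/n)$. Indeed, a new point changes $\ell_{12}\ell_{21}$ only if it and one of $W_1,W_2$ are both among the first $k+1$ neighbors of the other.

Fix a large $s$. By truncation, choose $d$ and a distribution $P$ with a density of bounded support such that $\sigma_s^2(P)\ge r_s-1/s$. Let $P_n$ be the equal mixture of $J=\lfloor n/s\rfloor$ translates of $P$, separated by more than the diameter of the support.

Let $B$ count the points among $W_3,\dots,W_n$ that lie in the translate containing $W_1$. If $B\ge k$, then $\ell_{12}\ell_{21}$ vanishes unless $W_2$ lies in the same translate. This has probability $1/J$, and the product then has conditional mean $\kappa_{B+2}(P)/(B+1)$. The case $B<k$ contributes at most $k\Pr\{B\le k\}$ to $|\kappa_n(P_n)|$, by symmetry in the indices $2,\dots,n$.

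As $n\to\infty$, $B$ becomes Poisson with mean $s$. Let $o_s(1)$ denote a quantity that tends to zero as $s\to\infty$, uniformly in $P$. For large $n$, the increment bounds above show that $\kappa_n(P_n)$ is within $o_s(1)$ of $\kappa_s(P)$. In the same way $E_{P_n}L_{n-1}$ is within $o_s(1)$ of $E_PL_{s-1}$.

The variance of $L_{n-1}$ under $P_n$ tends to zero, by Lemma 2.3 and the Efron–Stein inequality. Since $x(1-x)$ is concave, (2.13) gives $\liminf_n\sigma_n^2(P_n)\ge r_s-o_s(1)$. Theorem 2.2(b), applied in the fixed dimension $d$, then gives $\liminf_nr_n^*\ge r_s-o_s(1)$. Let $s\to\infty$ and use $r_n^*\le r_n$. ∎

## 3. Remarks

The radius in Theorem 2.2 has the right exponent. The estimate $\int\ell(w;D_n)P(dw)$ has error at most $\delta$ throughout $\mathcal N_\delta(P)$. It therefore beats $\hat L_n$ when $\delta=o(n^{-1/2})$ and $\sigma$ is bounded away from zero.

The range of $k$ also has the right order.

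**THEOREM 3.1.** *Let $n$ be large, $3\log n\le k\le n^{1/2}$ and $\delta\le\frac18$. There are a $k$-local rule on the line, a distribution $P$ for which $X$ has a density, and an estimate $\tilde L_n$ such that, for every $Q\in\mathcal N_\delta(P)$,*
$$nE_Q(\tilde L_n-L_n)^2\le C(1+\delta k),\qquad \sigma_n(Q)\ge(k/3)^{1/2}-C(1+\delta k)^{1/2}.$$

With $k=\lceil3\log n\rceil$ and the radius of Theorem 2.2, the deleted estimate thus loses a factor of order $\log n$ on the whole neighborhood.

PROOF. Put $J=\lceil2n/k\rceil$ and $\lambda=n/J$, so that $k/3\le\lambda\le k/2$. Under $P$, let $\theta=1$ and let $X$ be uniform on the union of the intervals $[3j,3j+1]$, $1\le j\le J$. The rule decides $2$ if the number of sample points in the interval containing $X$ is odd and less than $k$. Otherwise it decides $1$. This rule is $k$-local.

Let the $j$th interval have $Q$-mass $q_j$ and contain $N_j$ sample points, and put $\lambda_j=nq_j$. Then $(1-\delta)/J\le q_j\le\frac14$ and $\sum_j|\lambda_j-\lambda|\le2\delta n$. Define
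$$G=\sum_j(-1)^{N_j},\qquad\tilde L_n=\hat L_n-\lambda G/n .$$
Truncating this estimate to $[0,1]$ can only reduce its error. We have $n(\tilde L_n-L_n)=\sum_je_j$, where
$$e_j=N_jI_{[N_j\text{ even},\,N_j\le k]}-\lambda_jI_{[N_j\text{ odd},\,N_j<k]}-\lambda(-1)^{N_j}.$$

Since $0\le E(-1)^{N_j}=(1-2q_j)^n\le1/n$, (2.4) gives $|E\sum_je_j|\le k+1$.

Always $|e_j|\le3|N_j-\lambda|+|\lambda_j-\lambda|$. When $\lambda_j\le2k$, this gives
$$Ee_j^2\le Ck(1+|\lambda_j-\lambda|).$$
When $\lambda_j>2k$, the same bound follows from $|e_j|\le2k+\lambda_jI_{[N_j<k]}$ and $\Pr\{N_j<k\}\le e^{-\lambda_j/8}$.

Maximal correlation does not increase under independent repetition (Witsenhausen (1975)). So for $i\ne j$ the correlation of $e_i$ and $e_j$ is at most $(q_iq_j/((1-q_i)(1-q_j)))^{1/2}$. By Schwarz's inequality,
$$\operatorname{Var}\sum_je_j\le3\sum_jEe_j^2\le Cn(1+\delta k).$$
This proves the first assertion.

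Finally, $E(-1)^{N_i+N_j}=(1-2q_i-2q_j)^n\ge0$ for $i\neq j$. Hence $\lambda^2EG^2\ge\lambda^2J\ge kn/3$, and the triangle inequality gives the second assertion. ∎

The bound $\sigma^2$ can be evaluated from (2.13). In the Monte Carlo experiment of Rogers and Wagner, $k=1$, $X$ is uniform on $[0,1]$ and $P\{\theta=1\mid X\}=X$. The first term of (2.13) tends to $2/9$. A point belongs to a pair of mutual nearest neighbors with the same second neighbor with limiting probability $1/2$. It belongs to such a pair with different second neighbors with limiting probability $1/6$. With $v(x)=4x(1-x)$,
$$\sigma_n^2\to\frac29+\frac14\Big(\frac12\int_0^1v+\frac16\int_0^1v^2\Big)=\frac{59}{180}\approx.328 .$$
Their simulated values lie between $.301$ and $.356$. By Theorem 2.2, no estimate attains a smaller constant on the neighborhoods of that distribution.

Some condition on ties is necessary. Let $X$ be constant, let $\theta$ be a fair coin, let $k=1$, and break ties with the auxiliary uniform variables of Rogers and Wagner. The rule then decides $1$ with a conditional probability $\mu$ that the statistician can compute. If $p=Q\{\theta=1\}$, then $L_n=p(1-\mu)+(1-p)\mu$. Replacing $p$ by its sample frequency gives mean-square error $o(1/n)$ on shrinking neighborhoods of the fair coin. For the deleted estimate, (2.13) gives $\sigma_n^2\to5/12$.

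The results have three limitations.

1. For a general local rule in unrestricted dimension, Theorem 2.1 compares the two estimates at a distribution near $P$. We have not shown that the local minimax risk there is $\sigma_n^2(P)/n$.
2. The constants $c$ and $n_0$ produced by the proof are too poor for numerical use.
3. The least favorable distributions are rough on a fine scale, so known smoothness may permit better estimates. Our conclusions concern the distribution-free problem for which the deleted estimate was proposed.
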